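# Strong convergence at the optimal rate for proximal point methods in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how fast a proper lower semicontinuous convex function $f$ on $L^p$, $1<p<\infty$, can be minimized by means of the resolvent $(J+r\partial f)^{-1}J$, where $J$ is the normalized duality mapping. On every closed subspace of $L^p$ we construct a scheme which, whenever $f$ has a minimizer, converges strongly to the minimizer of least norm. Its error in function value after $n$ evaluations of one fixed resolvent is $O(n^{-\min\{p,2\}})$. In infinite-dimensional $L^p$ spaces and in Sobolev spaces, no deterministic or randomized method with bounded resolvent parameters has a better worst-case order. As applications, we obtain residual rates for maximal monotone operators on subspaces of $L^p$, and we accelerate the Bregman gradient method with the kernel $\|\cdot\|_p^p$.

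**Keywords** Proximal point algorithm · Duality mapping · Strong convergence · Acceleration · Lower bound · Maximal monotone operator

**Mathematics Subject Classification** 47H05 · 47J25 · 90C25 · 90C60

## 1 Introduction

Many algorithms for convex minimization, variational inequalities and equilibrium problems in Banach spaces are built from resolvents. Each evaluation of a resolvent requires the solution of a nonlinear problem, so it is important to know how many evaluations are needed.

Let $E$ be a real reflexive, strictly convex and smooth Banach space with normalized duality mapping $J:E\to E^*$, and put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

If $B:E\rightrightarrows E^*$ is maximal monotone and $r>0$, then $J+rB$ is surjective [21], and the *resolvent* $J_r=(J+rB)^{-1}J$ is single-valued on $E$. If $B=\partial f$, where $f:E\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, then

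$$J_rx=\operatorname*{argmin}_{y\in E}\{2rf(y)+\phi(y,x)\}. \tag{1.1}$$

When $f$ has a minimizer, the *proximal point algorithm* $x_{n+1}=J_rx_n$ satisfies $f(x_n)-\min f=O(1/n)$, by the argument of Chen and Teboulle [4]. In 1992, Güler [9] modified the algorithm so as to obtain $O(1/n^2)$ in Hilbert spaces.

In 2002, Kamimura and Takahashi [12] combined resolvents with generalized projections and proved strong convergence in uniformly convex and uniformly smooth spaces. In 2013, Saewan, Kumam and Cho [22] proposed a shrinking projection scheme which also treats variational inequalities, equilibrium problems and fixed points, and applied it to convex minimization. These theorems give no rate.

The usual proof of acceleration needs a scaling inequality

$$\phi((1-\theta)y+\theta z',(1-\theta)y+\theta z)\le C\theta^{\gamma}\phi(z',z),\qquad 0<\theta<1, \tag{1.2}$$

with $\gamma>1$. In 2021, Hanzely, Richtárik and Xiao [11] derived the order $n^{-\gamma}$ from inequalities of this type. In $L^p$ with $p\ne2$, however, (1.2) fails for all $C$ and $\gamma$. For $p>2$ it fails where $z$ vanishes, and for $p<2$ it fails where $(1-\theta)y+\theta z$ vanishes. In 2022, Dragomir et al. [6] showed that Bregman gradient methods which must work for every kernel cannot improve on $1/n$.

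One can instead estimate $\phi$ by powers of the norm and follow Nemirovski and Nesterov [17] (see also [5]). This leads to the orders $n^{-1-2/p}$ for $p>2$ and $n^{1-3p/2}$ for $p<2$. Guzmán and Nemirovski [10] showed that these orders are essentially optimal for the corresponding classes of smooth functions.

In this paper, we find the optimal order for the resolvent (1.1) in $L^p$. It is

$$n^{-s},\qquad s=\min\{p,2\}.$$

For every $p\neq2$, this is faster than both $1/n$ and the order obtained from powers of the norm. In particular, Güler's rate holds for all $2\le p<\infty$. Theorem 3.1 attains this order on every closed subspace of $L^p$, together with strong convergence, for every $f$ that has a minimizer. Theorem 3.2 gives the matching lower bound in infinite-dimensional $L^p$ spaces and Sobolev spaces, for methods with bounded resolvent parameters.

Our scheme follows the Tikhonov regularization curve by cycles of the accelerated dual averaging type introduced by Nesterov [19]. The new ingredient is a regularizer which moves with the iterates and replaces (1.2). For $p\ge2$ it is weighted by the maximal function of the iterates; increasing diagonal weights are familiar from [7]. For $p<2$ it contains a term which increases when an iterate crosses zero, in the spirit of the multipliers of Morawetz [16]. The lower bound adapts the maximum functions of Nemirovski and Yudin [18].

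## 2 Preliminaries

Except in Theorem 3.2, $E$ is a closed subspace of a real space $L^p$ over an arbitrary measure space, $1<p<\infty$ and $s=\min\{p,2\}$. Thus $E$ is uniformly convex and uniformly smooth. The letters $c,C$ denote positive constants depending only on $p$, and also on $\beta$ in Lemmas 2.4 and 2.6. The symbol $\asymp$ means equivalence up to such constants. We use

$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2, \tag{2.1}$$

$$2\langle w-y,Jx-Jy\rangle=\phi(w,y)+\phi(y,x)-\phi(w,x). \tag{2.2}$$

For a differentiable function $\Phi$, write $\Phi[z',z]=\Phi(z')-\Phi(z)-\langle z'-z,\nabla\Phi(z)\rangle$.

**Lemma 2.1** [12] *If $\{y_n\}\subset E$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

Let $f$ be proper, lower semicontinuous and convex, and fix $r>0$. For $\mu>0$ put

$$f_\mu=2rf+\mu\|\cdot\|^2,\qquad u_\mu=\operatorname{argmin}f_\mu,\qquad e_\mu(y)=\frac{f_\mu(y)-f_\mu(u_\mu)}{\mu}.$$

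The next two lemmas collect standard facts.

**Lemma 2.2** (1) *$e_\mu(y)\ge\phi(y,u_\mu)$ for all $y\in E$.*

(2) *If $f$ has a minimizer and $\hat u$ is the minimizer of least norm, then $\|u_\mu\|\uparrow\|\hat u\|$ and $u_\mu\to\hat u$ as $\mu\downarrow0$.*

*Proof* Part (1) follows from $-\mu Ju_\mu\in r\partial f(u_\mu)$. Adding $f_\mu(u_\mu)\le f_\mu(u_\nu)$ and $f_\nu(u_\nu)\le f_\nu(u_\mu)$ shows that $\|u_\mu\|$ is nonincreasing in $\mu$. From $f_\mu(u_\mu)\le f_\mu(\hat u)$ we get $\|u_\mu\|\le\|\hat u\|$ and $f(u_\mu)\to\min f$. Hence $\hat u$ is the only weak cluster point, and uniform convexity gives strong convergence. □

For real $a,b$ define

$$Ma=|a|^{p/2}\operatorname{sgn}a,\qquad d(a,b)=(Ma-Mb)^2,$$

$$\omega(a,b)=|a|^p-|b|^p-p|b|^{p-1}(\operatorname{sgn}b)(a-b).$$

For $x,y\in E$ put $D(x,y)=\int d(x,y)$. Then $\sqrt D$ is a metric.

**Lemma 2.3** (1) *For $a\neq b$,*

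$$d(a,b)\asymp\omega(a,b)\asymp\begin{cases}|b|^{p-2}(a-b)^2+|a-b|^p,&p\ge2,\\ \min\{|b|^{p-2}(a-b)^2,\ |a-b|^p\},&p<2.\end{cases} \tag{2.3}$$

(2) *There is $c_0\in(0,1]$, depending only on $p$, such that if $\rho>0$, $\rho/2\le\|x\|\le2\rho$ and $\|w\|\le5\rho$, then*

$$c_0\rho^{2-p}D(w,x)\le\phi(w,x)\le c_0^{-1}\rho^{2-p}D(w,x). \tag{2.4}$$

*Proof* (1) The case $b=0$ is clear, and by homogeneity we may otherwise take $b=1$. All three expressions are then continuous and positive for $a\ne1$. They are of order $(a-1)^2$ near $1$ and of order $|a|^p$ at infinity.

(2) By homogeneity let $\|x\|=1$, so that $1/2\le\rho\le2$ and $t=\|w\|\le10$. Put $\delta=t-\langle w,Jx\rangle\ge0$. Since $Jx$ is represented by $|x|^{p-1}\operatorname{sgn}x$,

$$\phi(w,x)=(t-1)^2+2\delta,\qquad \int\omega(w,x)=\omega(t,1)+p\delta .$$

Now use (1) and the relation $\omega(t,1)\asymp(t-1)^2$ on $[0,10]$. □

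Fix an odd nondecreasing $C^2$ function $\psi:\mathbb R\to[-5,5]$ which equals the identity on $[-4,4]$ and is constant on $[5,\infty)$. Define

$$G(a,b)=|b|^p\psi(a/b)\quad(b\ne0),\qquad G(a,0)=0.$$

The following inequality controls the cost of crossing zero.

**Lemma 2.4** *Let $1<p<2$ and $\beta\ge1$. There are $\kappa\in(0,1]$ and $K_1\ge1$, depending only on $p$ and $\beta$, with the following property. If $0<\theta\le1/40$, $a,a',b,b'\in\mathbb R$ and $x=(1-\theta)a+b$, then*

$$\beta\,d(x+b'-b,x)\le K_1d(b',b)+\kappa\big(G(a',b')-G(a,b')\big)+\tfrac12d(a',x). \tag{2.5}$$

*Proof* Put $T=G(a',b')-G(a,b')$, so that $|T|\le10|b'|^p$.

Suppose first that $|b'-b|\ge|b'|/2$. Then $|b|\le3|b'-b|$, and (2.3) gives $d(b',b)\ge c|b'-b|^p$. Both $|T|$ and the left side of (2.5) are at most $C|b'-b|^p$. Hence (2.5) holds for every $\kappa\in(0,1]$ if $K_1$ is large.

Suppose now that $|b'-b|<|b'|/2$. Dividing all variables by $b'$, we may assume that $b'=1$ and $1/2<b<3/2$. Let $\chi=1$ if $|x|\le1$, and $\chi=0$ otherwise. We claim that, for some $C_1=C_1(p)$,

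$$\chi\le8T+C_1d(a',x). \tag{2.6}$$

Since $|T|\le10$, it suffices to show that either $\chi\le8T$ or $d(a',x)\ge c$.

(a) Let $|a|\ge10$. Then $x$ has the sign of $a$ and $|x|>8$, so $\chi=0$. If $a'$ has the same sign and $|a'|\ge5$, then $T=0$. Otherwise $d(a',x)\ge d(5,8)$.

(b) Let $|a|<10$. Then $|x|<12$ and $1/4<x-a<7/4$. If $|a'-x|\ge1/8$, then $d(a',x)\ge c$ by (2.3). Otherwise $a'-a>1/8$, so $T\ge0$. If in addition $|x|\le1$, then $a,a'\in[-4,4]$ and $T=a'-a>1/8$.

This proves (2.6). By (2.3), $d(x+1-b,x)$ is always at most $C|1-b|^p$, and it is at most $C(1-b)^2$ when $\chi=0$. Also $(1-b)^2\le Cd(1,b)$. For each $\varepsilon>0$, Young's inequality therefore gives

$$\beta\,d(x+1-b,x)\le\varepsilon\chi+C_\varepsilon d(1,b).$$

Take $\varepsilon=\min\{1/8,1/(2C_1)\}$ and $\kappa=8\varepsilon$, and apply (2.6). □

**Definition 2.5** Let $\beta\ge1$, let $Q\subset E$ be closed and convex, let $y_0\in Q$ and let $N\ge320$ be an integer. Put $\theta=8/N$ and $z_0=y_0$. A *cycle* consists of the following steps for $t=1,\dots,N$:

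$$\begin{cases}x_t=(1-\theta)y_{t-1}+\theta z_{t-1},\\ \text{a pair }(y_t,g_t)\in E\times E^*\text{ is computed from }x_t,\\ z_t=\operatorname*{argmin}_{z\in Q}\Big\{\theta\sum_{i=1}^t\langle z,g_i\rangle+\Phi_t(z)\Big\}.\end{cases} \tag{2.7}$$

Its *output* is $\bar y=\frac1N\sum_{t=1}^Ny_t$. Here, with the pointwise maximum $W_t=\max_{0\le i\le t}|y_i|$,

$$\Phi_t(z)=\begin{cases}K\theta^2\displaystyle\int\big(\omega(z,y_0)+W_t^{p-2}(z-y_0)^2\big),&p\ge2,\\[2mm] \displaystyle\int\big(K\theta^p\omega(z,y_0)+\kappa G(y_t,\theta z)-\kappa G(y_0,\theta z)\big),&p<2.\end{cases}$$

The constant $\kappa$ comes from Lemma 2.4 and $K$ from the next lemma. We also write $w_t=(1-\theta)y_{t-1}+\theta z_t$.

**Lemma 2.6** *There are $K>0$ and $\Lambda\ge320$, depending only on $p$ and $\beta$, such that every cycle is well defined and has the following property. Let $F:E\to(-\infty,\infty]$ be convex and finite at $y_0$ and at a point $u\in Q$. Put $\Delta_t=F(y_t)-F(u)$. Let $0<\nu\le1$, $N\ge\Lambda\nu^{-1/s}$ and $0\le n\le N$. Assume that*

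(i) *$\Delta_t\ge\nu D(y_t,u)$ for $0\le t\le n$;*

(ii) *for $1\le t\le n$ there is an affine function $\ell_t\le F$ with slope $g_t$ such that*

$$F(y_t)+D(y_t,x_t)\le\ell_t(w_t)+\beta D(w_t,x_t).$$

*Then $\Delta_n\le2\Delta_0$. If $n=N$, then $F(\bar y)-F(u)\le\Delta_0/4$.*

*Proof* The integrands defining $\Phi_t$ are $C^1$ in $z$, with derivatives bounded by a multiple of $|z|^{p-1}+W_t^{p-1}$. Thus $\Phi_t$ is continuous and Gâteaux differentiable, and $\Phi_t[\cdot,\cdot]$ can be computed pointwise.

**Step 1.** For large $K$ we have

$$\Phi_t[z',z]\ge\theta^sD(z',z),\qquad z,z'\in E, \tag{2.8}$$

$$\beta D(w_t,x_t)\le\Phi_{t-1}[z_t,z_{t-1}]+\Phi_t(z_t)-\Phi_{t-1}(z_t)+\tfrac12D(y_t,x_t). \tag{2.9}$$

Let $p\ge2$. Then

$$\Phi_t[z',z]=K\theta^2\int\big(\omega(z',z)+W_t^{p-2}(z'-z)^2\big),$$

which gives (2.8). We have $|x_t|^{p-2}\le W_{t-1}^{p-2}+|z_{t-1}|^{p-2}$ and $w_t-x_t=\theta(z_t-z_{t-1})$. Hence (2.3) yields

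$$d(w_t,x_t)\le C\theta^2\big(W_{t-1}^{p-2}(z_t-z_{t-1})^2+\omega(z_t,z_{t-1})\big).$$

Since $\Phi_t\ge\Phi_{t-1}$, (2.9) follows.

Let $p<2$. For $b\ne0$ and $\tau=a/b$,

$$\partial_b^2G(a,b)=|b|^{p-2}\big(p(p-1)\psi(\tau)-2(p-1)\tau\psi'(\tau)+\tau^2\psi''(\tau)\big),$$

and the last factor is bounded. For large $K$, the integrand of $\Phi_t$ minus $\frac K2\theta^p|z|^p$ is therefore convex in $z$. Enlarging $K$, we obtain $\Phi_t[z',z]\ge K_1\theta^pD(z',z)$, and in particular (2.8). To get (2.9), integrate (2.5) with $a=y_{t-1}$, $a'=y_t$, $b=\theta z_{t-1}$ and $b'=\theta z_t$.

By (2.8) and $D(z,0)=\|z\|^p$, the function $\Phi_t$ is strictly convex and grows superlinearly. Hence $z_t$ exists and is unique.

**Step 2.** There is $C_2=C_2(p,\beta)$ such that, for $0\le j\le N$,

$$\Phi_j(u)\le C_2\theta^s\big(D(y_0,u)+D(y_j,u)\big)+\frac12\sum_{t=1}^jD(y_t,x_t)+\frac{\theta^s}8\max_{t\le j}D(z_t,u). \tag{2.10}$$

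Let $p<2$. The difference $G(y_j,\theta u)-G(y_0,\theta u)$ vanishes where $u=0$. It also vanishes where both $y_j/u$ and $y_0/u$ are at least $1/2$. Elsewhere it is at most

$$10\theta^p|u|^p\le C\theta^p\big(d(y_0,u)+d(y_j,u)\big).$$

Together with (2.3), this proves (2.10).

Let $p\ge2$, and put

$$S_j=\sum_{t=1}^j\big(|My_t-Mx_t|+\theta|Mz_{t-1}-My_0|\big).$$

The convexity of $|\cdot|^{p/2}$ gives

$$|My_t|\le(1-\theta)|My_{t-1}|+\theta|Mz_{t-1}|+|My_t-Mx_t|.$$

By induction $|My_t|\le|My_0|+S_t$, and so $W_j\le|y_0|+S_j^{2/p}$. For every $\varepsilon>0$, Young's inequality and (2.3) now give

$$\Phi_j(u)\le\theta^2\Big(C_\varepsilon D(y_0,u)+\varepsilon\int S_j^2\Big).$$

By the Cauchy–Schwarz inequality, the equality $N\theta=8$ and the triangle inequality for $\sqrt D$,

$$\int S_j^2\le2N\sum_{t=1}^jD(y_t,x_t)+256D(y_0,u)+256\max_{t\le j}D(z_t,u).$$

The choice $\varepsilon=2^{-11}$ proves (2.10).

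**Step 3.** We derive the two assertions.

We may assume that $F(u)=0$. Put $\Psi_t=\theta\sum_{i=1}^t\ell_i+\Phi_t$ and $m_t=\Psi_t(z_t)=\min_Q\Psi_t$, so that $m_0=0$. The optimality of $z_t$ gives

$$\Psi_t(z)\ge m_t+\Phi_t[z,z_t],\qquad z\in Q. \tag{2.11}$$

Combining (2.11) for $t-1$ with (2.9), we find

$$\theta\ell_t(z_t)+\beta D(w_t,x_t)\le m_t-m_{t-1}+\tfrac12D(y_t,x_t).$$

Since $\ell_t(w_t)\le(1-\theta)\Delta_{t-1}+\theta\ell_t(z_t)$, assumption (ii) yields

$$\Delta_t+\tfrac12D(y_t,x_t)\le(1-\theta)\Delta_{t-1}+m_t-m_{t-1}. \tag{2.12}$$

Moreover $m_j\le\Phi_j(u)-\theta^sD(z_j,u)$, by (2.8), (2.11) and $\ell_i(u)\le0$. Set

$$H_j=\Delta_j+\theta\sum_{t=0}^{j-1}\Delta_t+\theta^sD(z_j,u),\qquad H=\max_{j\le n}H_j .$$

All terms are finite and nonnegative. Summing (2.12) and using (2.10) and (i), we obtain

$$H_j\le\Delta_0+\frac{C_2\theta^s}{\nu}(\Delta_0+\Delta_j)+\frac H8,\qquad j\le n.$$

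Choose $\Lambda$ with $C_2(8/\Lambda)^s\le1/8$. Then $H\le\frac98\Delta_0+\frac14H$, so $\Delta_n\le H\le2\Delta_0$. If $n=N$, convexity gives $F(\bar y)\le H_N/(N\theta)\le\Delta_0/4$. □

## 3 Main results

We first present the scheme, and then show that its order cannot be improved.

For $0<\mu<1$ and $v\in E\setminus\{0\}$, let $T_\mu v$ be the output of the cycle (2.7) with $\beta=c_0^{-2}$ and

$$\begin{cases}y_0=v,\quad Q=\{z\in E:\|z\|\le2\|v\|\},\quad N=\lceil\Lambda\mu^{-1/s}\rceil,\\ y_t=J_r\big((1-\mu)x_t\big),\\ g_t=2c_0^{-1}\|v\|^{p-2}(Jx_t-Jy_t).\end{cases} \tag{3.1}$$

**Theorem 3.1** *Let $E$ be a closed subspace of $L^p$, $1<p<\infty$, and let $s=\min\{p,2\}$. Let $f:E\to(-\infty,\infty]$ be a proper lower semicontinuous convex function which has a minimizer, and let $\hat u$ be its minimizer of least norm. Fix $r>0$, let $J_r=(J+r\partial f)^{-1}J$ and $\mu_k=(1.01)^{-k}$, and define*

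$$\begin{cases}v_0=J_r0,\\ v_k=T_{\mu_k}v_{k-1},\quad k\ge1.\end{cases} \tag{3.2}$$

*If $v_0=0$, put $v_k=0$ for all $k$. Let $\hat x_n$ be the last $v_k$ available after $n$ evaluations of $J_r$. Then $\{\hat x_n\}$ converges strongly to $\hat u$, and*

$$f(\hat x_n)-\min f\le\frac{C\|\hat u\|^2}{r\,n^{s}},\qquad n\ge1, \tag{3.3}$$

*where $C$ depends only on $p$. Moreover $f(\hat x_n)-\min f=o(n^{-s})$.*

*Proof* If $v_0=0$, then $0\in\partial f(0)$ and there is nothing to prove. Otherwise $u_1=v_0\ne0$, and Lemma 2.2 gives $u_\mu\ne0$ for all $\mu\le1$. The argument has four steps.

**Step 1.** If $0<\mu<1$, $u_\mu\neq0$ and $e_\mu(v)\le\|u_\mu\|^2/32$, then $v\ne0$ and

$$e_\mu(T_\mu v)\le\tfrac14e_\mu(v). \tag{3.4}$$

This step does not use the existence of a minimizer of $f$. Write $u=u_\mu$ and $\rho=\|v\|$. By Lemma 2.2(1) and (2.1), $|\rho-\|u\||\le\|u\|/4$. Thus $\rho>0$ and $\frac45\rho\le\|u\|\le\frac43\rho$, so $u\in Q$. Put

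$$F=\frac{f_\mu}{(1-\mu)c_0\rho^{2-p}}.$$

The definition of $y_t$ means that $2(1-\mu)(Jx_t-Jy_t)\in\partial f_\mu(y_t)$. Hence $g_t\in\partial F(y_t)$, and $\ell_t=F(y_t)+\langle\,\cdot-y_t,g_t\rangle$ is a minorant of $F$.

We verify the assumptions of Lemma 2.6 with $\nu=\mu$ by induction on $t$. Lemma 2.2(1) and (2.4) show that (i) holds whenever $\|y_t\|\le5\rho$, and in particular for $t=0$.

Suppose that the assumptions hold up to $t-1$. Lemma 2.6 then gives $e_\mu(y_{t-1})\le\|u\|^2/16$, so $\frac35\rho\le\|y_{t-1}\|\le\frac53\rho$. Since $\theta\le1/40$ and $z_{t-1},z_t\in Q$, it follows that

$$\rho/2\le\|x_t\|\le2\rho,\qquad\|w_t\|\le2\rho .$$

We have $\langle u-y_t,g_t\rangle\le F(u)-F(y_t)\le0$, so (2.2) gives $\phi(u,y_t)\le\phi(u,x_t)$. By (2.1), $\|y_t\|\le2\|u\|+\|x_t\|\le5\rho$, and (i) holds at $t$. Finally, (2.2) and (2.4) give

$$\ell_t(w_t)-F(y_t)\ge\frac{\phi(y_t,x_t)-\phi(w_t,x_t)}{c_0\rho^{2-p}}\ge D(y_t,x_t)-c_0^{-2}D(w_t,x_t),$$

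which is (ii). Lemma 2.6 with $n=N$ now proves (3.4).

**Step 2.** The sequence $\{v_k\}$ is well defined, and $\varepsilon_k:=e_{\mu_k}(v_k)\le\|u_{\mu_k}\|^2/100$.

We have $\varepsilon_0=0$. Assume the bound for $k$, and let $\mu_{k+1}\le\nu\le\mu_k$. Since $f_\nu=f_{\mu_k}-(\mu_k-\nu)\|\cdot\|^2$ and $f_{\mu_k}(u_\nu)\ge f_{\mu_k}(u_{\mu_k})$,

$$e_\nu(v_k)\le\frac{\mu_k}{\nu}\varepsilon_k+\Big(\frac{\mu_k}{\nu}-1\Big)\big(\|u_\nu\|^2-\|v_k\|^2\big)\le\frac{\|u_\nu\|^2}{32}. \tag{3.5}$$

The last inequality uses $\|u_{\mu_k}\|\le\|u_\nu\|$. Step 1 with $\mu=\mu_{k+1}$ gives $\varepsilon_{k+1}\le\|u_{\mu_{k+1}}\|^2/128$.

**Step 3.** The sequence $\{v_k\}$ converges strongly to $\hat u$.

For all $v$ and $\mu$,

$$f_\mu(v)+\mu\|v\|^2\ge f_{2\mu}(u_{2\mu})\ge f_\mu(u_\mu)+\mu\|u_{2\mu}\|^2 .$$

Hence $\|v_k\|^2\ge\|u_{2\mu_k}\|^2-\varepsilon_k$. Inserting this in the first inequality of (3.5) and using (3.4), we get

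$$4\varepsilon_{k+1}\le1.02\,\varepsilon_k+0.01\big(\|u_{\mu_{k+1}}\|^2-\|u_{2\mu_k}\|^2\big).$$

The last term tends to zero by Lemma 2.2(2), so $\varepsilon_k\to0$. Thus $\phi(v_k,u_{\mu_k})\to0$, and Lemmas 2.1 and 2.2 give $v_k\to\hat u$.

**Step 4.** We prove the rate.

From $f_{\mu_k}(v_k)\le f_{\mu_k}(\hat u)+\mu_k\varepsilon_k$ we obtain

$$2r\big(f(v_k)-\min f\big)\le\mu_k\big(\varepsilon_k+\|\hat u\|^2-\|v_k\|^2\big).$$

The last factor is at most $2\|\hat u\|^2$ and tends to zero. Computing $v_{k+1}$ takes

$$1+\sum_{j=1}^{k+1}\lceil\Lambda\mu_j^{-1/s}\rceil\le C\mu_k^{-1/s}$$

evaluations in total. Therefore $\hat x_n=v_k$ implies $\mu_k\le(C/n)^s$, and both estimates follow. □

A *resolvent method with $n$ calls and parameter bound $r$* chooses $(x_k,r_k)\in E\times(0,r]$ for $k=1,\dots,n$, and receives $y_k=J_{r_k}x_k$ and $f(y_k)$. It then returns a point $\hat x\in E$. Every choice may depend arbitrarily on the earlier answers. A *randomized* method is a random choice of such a method, independent of $f$ and with measurable error. A bound on the parameters is necessary, because $J_r0\to\hat u$ as $r\to\infty$.

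**Theorem 3.2** *Let $1<s\le2$, and let $E$ be a reflexive, strictly convex and smooth Banach space which contains a $(1+\varepsilon)$-isomorphic copy of $\ell_s^I$ for all $I\in\mathbb N$ and $\varepsilon>0$. Let $R,r>0$ and $n\ge1$. For every randomized resolvent method with $n$ calls and parameter bound $r$, there is a proper lower semicontinuous convex function $f$, with domain in the closed ball of radius $R$ about the origin, such that*

$$f(\hat x)-\min f\ge\frac{1-2^{1-s}}{256}\cdot\frac{R^2}{r\,n^s}$$

*with probability at least $1/2$.*

*Proof* Replacing $f$ by $r^{-1}\tau^2f(\cdot/\tau)$ reduces the problem to $r=1$ and $R=2$.

**Step 1.** We construct a random function. Put

$$m=n+1,\quad\gamma=\tfrac12-2^{-s},\quad\delta=\tfrac12m^{-1-1/s},\quad\lambda=\tfrac\gamma2\delta^{s-1},\quad\varepsilon=\tfrac{\gamma}{10}\delta^s,$$

and $\alpha_k=m^{-1/s}-(k-1)\delta$. Take an integer $I\ge2m\varepsilon^{-s}$ and vectors $\xi_0,\dots,\xi_I\in E$ such that

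$$(1-\varepsilon)|a|_s^2\le\Big\|\sum_{i=0}^Ia_i\xi_i\Big\|^2\le|a|_s^2,\qquad a\in\mathbb R^{I+1}.$$

Let $X$ be the compact convex set of all $z=\xi_0+\sum_{i\ge1}z(i)\xi_i$ with $z(i)\ge0$ and $\sum_{i\ge1}z(i)^s\le1$. It lies in the ball of radius $2$.

Choose $i_1,\dots,i_m$ independently and uniformly in $\{1,\dots,I\}$. For $0\le k\le m$ define

$$f^k(z)=\lambda\max\{0,\ \alpha_1-z(i_1),\dots,\alpha_k-z(i_k)\},\qquad z\in X,$$

and $f^k=\infty$ outside $X$. Put $f=f^m$. Its minimum is $0$, attained at the point of $X$ with coordinates $m^{-1/s}$ at $i_1,\dots,i_m$ and $0$ elsewhere.

**Step 2.** Fix $i_1,\dots,i_{k-1}$, a point $x\in E$ and $0<t\le1$. Let $y$ minimize $2tf^k+\phi(\cdot,x)$. We show that $y(i_k)\le\delta$ for all but at most $\varepsilon^{-s}$ values of $i_k$.

Put $\tilde f=\max\{f^{k-1},\lambda\alpha_k\}$, and let $\tilde y$ minimize $P=2t\tilde f+\phi(\cdot,x)$. The point $\tilde y\in X$ does not depend on $i_k$. Hence $a=\tilde y(i_k)\le\varepsilon$ for all but at most $\varepsilon^{-s}$ values of $i_k$. Fix a value with $a\le\varepsilon$, and put $b=y(i_k)$.

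On $X$ we have $f^k(z)\le\tilde f(z)\le f^k(z)+\lambda z(i_k)$. Therefore $P(y)\le P(\tilde y)+2\lambda b$. Let $w=(y+\tilde y)/2$. Since $P-\|\cdot\|^2$ is convex and $P(w)\ge P(\tilde y)$,

$$\tfrac12\|y\|^2+\tfrac12\|\tilde y\|^2-\|w\|^2\le\lambda b. \tag{3.6}$$

For $z\in X$ put $\sigma(z)=1+\sum_{i\ge1}z(i)^s\in[1,2]$. Then $\sigma(z)^{2/s}-4\varepsilon\le\|z\|^2\le\sigma(z)^{2/s}$. The function $\tau\mapsto\tau^{2/s}$ is convex, and its derivative is at least $1$ on $[1,2]$. So the left side of (3.6) is at least

$$\frac{\sigma(y)+\sigma(\tilde y)}2-\sigma(w)-4\varepsilon\ \ge\ \frac{a^s+b^s}2-\Big(\frac{a+b}2\Big)^s-4\varepsilon\ \ge\ \gamma b^s-5\varepsilon .$$

If $b>\delta$, then $\lambda b\le\frac\gamma2b^s$ and $5\varepsilon<\frac\gamma2b^s$, which contradicts (3.6).

**Step 3.** We estimate the error.

Suppose that $y(i_k)\le\delta$. For $j>k$ we then have $\alpha_j-y(i_j)\le\alpha_k-\delta\le\alpha_k-y(i_k)$, so $f(y)=f^k(y)$. Since $f\ge f^k$, the point $y$ also minimizes $2tf+\phi(\cdot,x)$.

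Run a deterministic method, answering its $k$th call according to $f^k$. The $k$th call depends only on $i_1,\dots,i_{k-1}$, and $\hat x$ depends only on $i_1,\dots,i_n$. With probability at least $1-m\varepsilon^{-s}/I\ge1/2$, all answers are correct for $f$, and either $\hat x\notin X$ or $\hat x(i_m)\le\varepsilon\le\delta$. In that event the method returns $\hat x$ on $f$, and

$$f(\hat x)\ge\lambda(\alpha_m-\delta)=\gamma\,2^{-s-1}m^{-s}\ge\frac{\gamma}{32\,n^s}.$$

This is the required bound for $R=2$ and $r=1$. For a randomized method, average over its random choice and select one of the finitely many functions $f$. □

**Corollary 3.3** *Let $1<p<\infty$. Let $E$ be an infinite-dimensional $L^p$ space, or a Sobolev space $W^{k,p}(\Omega)$ on a nonempty open set with the norm $(\sum_{|\alpha|\le k}\|\partial^\alpha u\|_p^p)^{1/p}$. If $p\ge2$, $E$ may be any infinite-dimensional closed subspace of $L^p$. Consider the proper lower semicontinuous convex functions with a minimizer of norm at most $R$. The optimal worst-case expected error of resolvent methods with $n$ calls and parameter bound $r$ is*

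$$\asymp\frac{R^2}{r\,n^{\min\{p,2\}}}.$$

*Proof* Each of these spaces is isometric to a closed subspace of an $L^p$ space, so Theorem 3.1 applies. For $p<2$, disjointly supported functions span isometric copies of $\ell_p^I$. For $p\ge2$, we use Dvoretzky's theorem [8]: every infinite-dimensional Banach space contains $(1+\varepsilon)$-isomorphic copies of all $\ell_2^I$. Theorem 3.2 gives the lower bound in both cases. □

**Remark 3.4** Theorem 3.1 compares with earlier results as follows.

1. It adds the optimal rate to strong convergence of the kind obtained in [12,22]. It is restricted to subspaces of $L^p$, and its limit is the generalized projection of the origin onto the solution set.
2. It needs no function values, no bound for $\|\hat u\|$ and no prescribed number of steps.
3. Only evaluations of $J_r$ are counted. The problem defining $z_t$, like the projection step of [22], does not involve $f$. For $E=L^p$ it reduces to pointwise scalar problems and one Lagrange multiplier. We have not tried to optimize the constants.

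## 4 Applications

### 4.1 Application to zeros of maximal monotone operators

We now look for a pair $g\in By$ with small $\|g\|$. The proof carries the recursive regularization of Allen-Zhu [1] and of Lan, Ouyang and Zhang [14] over to the duality mapping.

**Theorem 4.1** *Let $E$ be a closed subspace of $L^p$, $1<p<\infty$, and let $s=\min\{p,2\}$. Let $B:E\rightrightarrows E^*$ be maximal monotone with a zero $\hat u$. Let $r>0$ and $\mu=2^{-m}$, where $m\ge1$ is an integer. Then one can find $y\in E$ and $g\in By$ with*

$$\|g\|\le C\mu\|\hat u\|/r$$

*using at most $C\mu^{-1}$ evaluations of $J_r$. If $B=\partial f$ for a proper lower semicontinuous convex $f$, then $C\mu^{-1/s}$ evaluations suffice. Here $C$ depends only on $p$.*

*Proof* If $J_r0=0$, take $y=0$ and $g=0$. Assume therefore that $0\notin B0$. Put $\lambda_j=2^j\mu$ and $\varphi_0=0$. Let $q_j$ be the zero of $B_j=rB+\lambda_jJ-\varphi_j$. After computing an approximation $a_j$ of $q_j$, set $\varphi_{j+1}=\varphi_j+\lambda_jJa_j$.

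By monotonicity, $0<\rho:=\|q_0\|\le\|\hat u\|$. Since $\lambda_j(Ja_j-Jq_{j+1})\in B_jq_{j+1}$, monotonicity and (2.2) also give

$$\phi(q_j,q_{j+1})+\phi(q_{j+1},a_j)\le\phi(q_j,a_j). \tag{4.1}$$

With $\eta=5^{-s/(s-1)}\le1/25$, we arrange inductively that

$$\phi(q_j,a_j)\le\eta^{j+1}\rho^2,\qquad0\le j<m. \tag{4.2}$$

By (2.1) and (4.1), the estimates (4.2) for the indices below $j$ imply $\frac34\rho\le\|q_j\|\le\frac54\rho$.

(a) For a general $B$, let $y'=J_rJ^{-1}((1-\lambda_j)Jy+\varphi_j)$. Monotonicity gives

$$(1-\lambda_j)\langle y'-q_j,Jy-Jy'\rangle\ge\lambda_j\langle y'-q_j,Jy'-Jq_j\rangle,$$

and so $\phi(q_j,y')\le(1-\lambda_j)\phi(q_j,y)$ by (2.2). Iterate this mapping from $a_{j-1}$, where $a_{-1}=0$. Since $\phi(q_j,a_{j-1})\le\eta^j\rho^2$, we reach (4.2) in at most $C/\lambda_j$ steps.

(b) For $B=\partial f$, let $e^j$ be the function $e_{\lambda_j}$ associated with $f-\varphi_j/r$. The resolvent of $f-\varphi_j/r$ is $x\mapsto J_rJ^{-1}(Jx+\varphi_j)$. By (3.4), a cycle of length at most $C\lambda_j^{-1/s}$ reduces $e^j$ by a factor of at least $4$, provided that its initial value is at most $\|q_j\|^2/32$.

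For $j=0$, (3.5) supplies such a starting point at cost $C\mu^{-1/s}$. Passing from $j$ to $j+1$ adds $\lambda_j\phi(\cdot,a_j)$ and a constant to the regularized function, so $e^{j+1}(a_j)\le e^j(a_j)$. A bounded number of cycles at each stage therefore gives

$$e^j(a_j)\le\tfrac14c_0^2\eta^{j+1}\rho^2\le\rho^2/100 .$$

By Lemma 2.2(1) and (2.1), $\rho/2\le\|a_j\|\le2\rho$. Hence (2.4) gives $\phi(q_j,a_j)\le c_0^{-2}\phi(a_j,q_j)$, and (4.2) follows. Also $\rho^2/100\le\|q_{j+1}\|^2/32$, so $a_j$ can start the next stage.

In both cases the costs form a geometric series with the stated sum.

It remains to estimate the residual. If $\rho/2\le\|x\|\le2\rho$ and $\|z\|=\tau\rho$ with $0<\tau\le1$, then (2.3), (2.4) and Hölder's inequality give $\phi(x+z,x)\le C\tau^s\rho^2$. By (2.2),

$$2\langle z,Jy-Jx\rangle\le\phi(x+z,x)+\phi(x,y).$$

Thus $\phi(x,y)\le\tau^s\rho^2$ implies $\|Jx-Jy\|\le C\tau^{s-1}\rho$. Applying this to the pairs $(q_j,a_j)$ and $(q_j,q_{j+1})$ and summing, we get $\|Ja_j-Jq_m\|\le C5^{-j}\rho$.

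Since $\lambda_m=1$, one more evaluation gives $y=q_m=J_rJ^{-1}\varphi_m$ and $g=(\varphi_m-Jy)/r\in By$. Finally,

$$r\|g\|=\Big\|\sum_{j<m}\lambda_j(Ja_j-Jy)-\mu Jy\Big\|\le C\mu\rho. \qquad\square$$

**Remark 4.2** For subdifferentials, the resulting order $n^{-s}$ is optimal in the spaces of Corollary 3.3. Indeed, the functions of Theorem 3.2 satisfy $f(y)-\min f\le2R\|g\|$ for all $g\in\partial f(y)$. For general $B$, the order $1/n$ is the one known to be optimal in Hilbert spaces [13,20]. The general case includes the variational inequalities and equilibrium problems of [22] on subspaces of $L^p$, taken one at a time, because their resolvents are resolvents of maximal monotone operators [2,21].

### 4.2 Application to relatively smooth functions

Let $h=\|\cdot\|^p$. A convex function $f_1$ is *$L$-smooth relative to $h$* if $Lh-f_1$ is convex. For such functions the Bregman gradient method has the rate $O(1/n)$ [3,15]. By a *gradient step* for $f_1+f_2$ we mean one evaluation of $\nabla f_1$ and one minimization of the sum of $f_2$, a linear functional and a multiple $\lambda h$ with $2L\le\lambda\le3L$.

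**Theorem 4.3** *Let $E$ be a closed subspace of $L^p$, $1<p<\infty$, and let $a\in E$ and $L>0$. Let $F=f_1+f_2$, where $f_1:E\to\mathbb R$ is continuous, convex, Gâteaux differentiable and $L$-smooth relative to $h$, and $f_2$ is proper, lower semicontinuous and convex. There is a scheme whose output $\hat x_n$ after $n\ge1$ gradient steps satisfies*

$$F(\hat x_n)\le F(u)+\frac{CL\,h[u,a]}{n^{\min\{p,2\}}},\qquad u\in E,$$

*where $C$ depends only on $p$.*

*Proof* Given $x$, let $y$ minimize $\langle\cdot,\nabla f_1(x)\rangle+f_2+2Lh[\cdot,x]$, and put $g=2L(\nabla h(x)-\nabla h(y))$. Then $g-\nabla f_1(x)\in\partial f_2(y)$, so

$$\ell(w):=f_1(x)+\langle y-x,\nabla f_1(x)\rangle+f_2(y)+\langle w-y,g\rangle\le F(w).$$

Relative smoothness gives $\ell(y)\ge F(y)-Lh[y,x]$. Also $\langle w-y,g\rangle=2L(h[w,y]+h[y,x]-h[w,x])$. Hence

$$F(y)+Lh[y,x]\le\ell(w)+2Lh[w,x],\qquad w\in E. \tag{4.3}$$

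The same argument applies to $F_k=F+2^{-k}Lh[\cdot,a]$, with the extra term included in $f_2$. The function $F_k$ has a minimizer $u_k$, and $F_k(y)-F_k(u_k)\ge2^{-k}Lh[y,u_k]$.

By (2.3) there is $c_1\in(0,1]$ with $c_1D\le h[\cdot,\cdot]\le c_1^{-1}D$. Thus Lemma 2.6 applies to $F_k/(c_1L)$ with $Q=E$, $\beta=2c_1^{-2}$ and $\nu=2^{-k}$.

Let $v_0$ be the point $y$ obtained from $x=a$ for $F$. For $k\ge1$, let $v_k$ be the output of the cycle for $F_k/(c_1L)$ of length $\lceil\Lambda2^{k/s}\rceil$ started at $v_{k-1}$. Since $F_k\le F_{k-1}$,

$$F_k(v_k)\le\tfrac14F_{k-1}(v_{k-1})+\tfrac34F_k(u).$$

By (4.3), $F_0(v_0)\le F(u)+2Lh[u,a]$. Induction now gives

$$F(v_k)\le F_k(v_k)\le F(u)+2^{1-k}Lh[u,a].$$

Computing $v_{k+1}$ takes at most $C2^{k/s}$ steps, so the last available $v_k$ serves as $\hat x_n$. □

In particular, on $\mathbb R^d$ with the kernel $\sum_i|x_i|^p$ and $p\ge2$, relatively smooth convex minimization admits the rate $O(1/n^2)$ with a constant independent of $d$. In this case the points $z_t$ are computed coordinate by coordinate.
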